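\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bfbeta}{\boldsymbol{\beta}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}(X^\top X)}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The sharp eigenvalue condition for sup-norm contraction\\ of P\'olya trees under the linear model}
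\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent line of work aims to recover the common density $g_0$ of $n$ i.i.d.\ regression coefficients from $\bY\sim\calN(X\bfbeta_0,\sigma^2I_m)$. \citet{SW} proved that a truncated P\'olya tree posterior is consistent for $g_0$ in sup-norm when $\lmin/\sigma^2$ grows faster than $n^{3/2}$. We show that it is enough for this ratio to diverge, at any speed and with no other condition on the design. With $s^2=\sigma^2/\lmin$, the same posterior, truncated at a suitable depth, contracts around an $\alpha$-H\"older density at the rate $(\log n/n)^{\alpha/(2\alpha+1)}+s^\alpha$. For orthogonal designs we prove that no depth gives a better rate. In particular, in the normal sequence model with fixed variance the posterior is inconsistent in sup-norm for every choice of depth. The upper bound rests on a leave-one-out argument that does not require recovery of the coefficients.
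\end{abstract}

\section{Introduction}

Empirical Bayes methods treat a large collection of parameters as a sample from an unknown distribution, and learn that distribution from the data. In linear regression this leads to the two-level model
\begin{equation}\label{eq:model}
\beta_{01},\dots,\beta_{0n}\overset{iid}{\sim}G_0,\qquad \bY\mid\bfbeta_0\sim\calN(X\bfbeta_0,\sigma^2I_m),
\end{equation}
with a known design $X\in\RR^{m\times n}$. Our subject is the \emph{deconvolution} problem of estimating the density $g_0$ of $G_0$.

The classical case is the \emph{sequence model} $X=I_n$, where the observations are i.i.d. There the nonparametric maximum likelihood estimator (NPMLE) goes back to \citet{KW}, the optimal rates for fixed $\sigma$ are logarithmic \citep{Fan91}, and posterior contraction has been studied for mixture priors \citep{Sarkar,RS}. Faster rates become possible when the noise vanishes with $n$ \citep{Delaigle,DM}.

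For a general design the marginal likelihood no longer factorizes. Consistency of the NPMLE was established by \citet{MSS} and \citet{FGSW}. More recently, \citet{HZ} obtained rates for a composite likelihood estimator that ignores the correlations among the least squares coordinates, and \citet{FSWW} showed that a method of moments is consistent when $m\ge n^{1-o(1)}$. These results allow a constant noise level. They concern point estimators, and they measure the error in a weak metric or after Gaussian smoothing, so they do not control the density itself.

A fully Bayesian method, based on a truncated P\'olya tree prior for the density, was proposed by \citet{WWYB}. The closest work to ours is its analysis by \citet{SW}, which to our knowledge is the only sup-norm contraction theorem for \eqref{eq:model} with a general design. They show that a posterior draw of the coefficients is so close to $\bfbeta_0$ that the bin counts barely change, and then invoke the theory of \citet{Castillo} for directly observed samples. This route needs $\lmin/\sigma^2\gg n^{3/2}$, which for a Gaussian design and fixed $\sigma$ means $m\gg n^{3/2}$. Whether the posterior is consistent in the sequence model is left open in their Remark~4.4.

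We determine how large the smallest eigenvalue has to be. The prior, the loss and the assumptions on $g_0$ are those of \citet{SW}. The requirements on $\lmin/\sigma^2$ for an $\alpha$-H\"older density compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & \citet{SW} & This paper\\
\hline
Consistency & $\gg n^{3/2}$ & $\gg1$\\
Direct-observation rate & $\gtrsim(n/\log n)^{(3\alpha+3)/(2\alpha+1)}$ & $\gtrsim(n/\log n)^{2/(2\alpha+1)}$\\
\hline
\end{tabular}
\end{center}
For orthogonal designs both new conditions are necessary, the first for this posterior and the second for every estimator, and we find the exact rate of the posterior between the two thresholds. The lower bound answers the question about the sequence model in the negative. For Gaussian designs with fixed $\sigma$, a sample size proportional to $n$ now gives consistency, and it gives the direct-observation rate if $\alpha\ge1/2$.

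Sections~\ref{sec:model} and~\ref{sec:pt} fix the assumptions and describe the procedure. Section~\ref{sec:results} states the results, and Section~\ref{sec:sketch} outlines the proof of the main one. Complete proofs are in the appendices.

\section{Data-generating model and notation}\label{sec:model}

The data follow \eqref{eq:model}, where $X$ has full column rank and $\sigma^2>0$ is known and may vary with $(m,n)$. Fix $\alpha\in(0,1]$, $L_0>0$ and $0<m_0<1<M_0$. We assume that $g_0$ belongs to the class $\calG$ of densities on $[0,1]$ with
\[
m_0\le g_0(x)\le M_0,\qquad |g_0(x)-g_0(y)|\le L_0|x-y|^\alpha,\qquad x,y\in[0,1].
\]
Any other known compact interval reduces to $[0,1]$ by an affine change of variables. Densities are zero outside $[0,1]$. We write $\PP_{g_0}$ and $\EE_{g_0}$ for probability and expectation under \eqref{eq:model}.

Two lengths govern the results, the noise scale and the optimal bandwidth for direct observations:
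\[
s:=\frac{\sigma}{\sqrt{\lmin}},\qquad h_n:=\Big(\frac{\log n}{n}\Big)^{1/(2\alpha+1)},\qquad n\ge2.
\]
The least squares estimator $Z=(X^\top X)^{-1}X^\top\bY$ is sufficient, and
\[
Z=\bfbeta_0+\xi_0,\qquad \xi_0\sim\gamma:=\calN(0,\Sigma),\qquad \Sigma=\sigma^2(X^\top X)^{-1}\preceq s^2I_n,
\]
with $\xi_0$ independent of $\bfbeta_0$. We call the design \emph{orthogonal} if $\Sigma=s^2I_n$.

\section{The hierarchical Bayes procedure}\label{sec:pt}

\subsection{The truncated P\'olya tree prior}

Let $I_k^l$, $0\le k<2^l$, be the dyadic intervals of length $2^{-l}$ in $[0,1]$. Fix a depth $L$. Starting from $G([0,1])=1$, each interval of level $l<L$ passes a fraction $V_{l,k}$ of its mass to its left half and the rest to its right half, where the $V_{l,k}$ are independent $\mathrm{Beta}(1,1)$ variables. The intervals $I_k:=I_k^L$ are called \emph{cells}. The prior $\Pi_L$ is the law of the histogram $g=2^L\sum_kG(I_k)\one_{I_k}$.

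\subsection{Working model and posterior}

The working model of \citet{WWYB} is
\[
g\sim\Pi_L,\qquad \beta_j\mid g\overset{iid}{\sim}g,\qquad \bY\mid\bfbeta\sim\calN(X\bfbeta,\sigma^2I_m),
\]
and $\Pi_L(\cdot\mid\bY)$ denotes the posterior of $g$. Let $N_{\bfbeta}(I)=\#\{j:\beta_j\in I\}$. Given $(\bfbeta,\bY)$, the splits are independent, with
\begin{equation}\label{eq:conj}
V_{l,k}\sim\mathrm{Beta}\big(1+N_{\bfbeta}(I_{2k}^{l+1}),\,1+N_{\bfbeta}(I_{2k+1}^{l+1})\big)
\end{equation}
\citep{Ferguson}. We will parametrize by $\theta=(g,\xi)$, where $\xi=Z-\bfbeta$ is the residual vector. The joint posterior is then
\begin{equation}\label{eq:post}
\Pi(d\theta\mid Z)\propto\prod_{j=1}^ng(Z_j-\xi_j)\;\Pi_L(dg)\,\gamma(d\xi).
\end{equation}
In this form the design enters only through $\gamma$, and each $Z_j$ appears in a single factor.

\section{Main results}\label{sec:results}

The sum of the bias and the stochastic error of a depth-$L$ histogram built from $n$ direct observations is of order
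\[
\varepsilon_n(L):=2^{-\alpha L}+\sqrt{L2^L/n}.
\]
The question is for which depths the posterior retains this accuracy when only $\bY$ is observed.

\subsection{Review: contraction through recovery of the coefficients}

\begin{theorem}[\citealp{SW}, Theorem 4.2]\label{thm:SW}
Let $g_0\in\calG$. For a sufficiently small $c>0$, let $L$ be the largest depth with
\[
2^L\le c/h_n\qquad\text{and}\qquad s^2(n2^L/L)^{3/2}\le c.
\]
If $L\to\infty$, then $\EE_{g_0}\Pi_L(\|g-g_0\|_\infty>C_0\varepsilon_n(L)\mid\bY)\to0$ for some constant $C_0$.
\end{theorem}

\subsection{Posterior contraction down to the noise scale}

Our main result says that the cells need only be wider than a constant multiple of $s$.

\begin{theorem}[Posterior contraction]\label{thm:main}
There are constants $c_*,C_0,C_1>0$, depending only on $\calG$, with the following property. For every $g_0\in\calG$, every design of full column rank and every $L\ge1$ such that
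\[
s2^L\le c_*\qquad\text{and}\qquad\varepsilon_n(L)\le c_*,
\]
we have
\[
\EE_{g_0}\int\big(\|g-g_0\|_\infty-C_0\varepsilon_n(L)\big)_+\,\Pi_L(dg\mid\bY)\le C_1\,(s2^L+2^{-L})\,\varepsilon_n(L).
\]
In particular, for every $M>0$,
\begin{equation}\label{eq:tail}
\EE_{g_0}\Pi_L\big(\|g-g_0\|_\infty>(C_0+M)\varepsilon_n(L)\mid\bY\big)\le C_1(s2^L+2^{-L})/M.
\end{equation}
\end{theorem}

Under the hypotheses of Theorem~\ref{thm:SW} we have $s^24^L\le c\,2^{L/2}(L/n)^{3/2}\to0$, so that theorem follows from \eqref{eq:tail} with $M=1$. To optimize the bound, let $L_*$ be the largest integer $L\ge1$ with
\[
2^L\le\min\{1/h_n,\;c_*/s\},
\]
and let $L_*=0$ if there is none.

\begin{corollary}[Rate]\label{cor:rate}
There is a constant $C$, depending only on $\calG$, such that for every design of full column rank,
\[
\sup_{g_0\in\calG}\EE_{g_0}\int\|g-g_0\|_\infty\,\Pi_{L_*}(dg\mid\bY)\le C\,(h_n^\alpha+s^\alpha).
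\]
Hence the posterior is consistent in sup-norm whenever $n\to\infty$ and $\lmin/\sigma^2\to\infty$.
\end{corollary}

By Jensen's inequality the posterior mean density satisfies the same risk bound.

\subsection{Lower bounds}

The next result shows that no other depth can remove the term $s^\alpha$. One fixed density serves for all sample sizes, noise levels and depths. Let
\[
g_\dagger(x)=1+\vartheta\Big(x^\alpha-\frac1{1+\alpha}\Big),\qquad x\in[0,1],
\]
where $\vartheta\in(0,1/4]$ is small enough that $g_\dagger\in\calG$.

\begin{theorem}[Lower bound at every depth]\label{thm:lower}
For every $S\ge1$ there is $c=c(S,\alpha,\vartheta)>0$ such that, for every $n$, every orthogonal design with $s\le S$ and every $L\ge0$,
\[
\EE_{g_\dagger}\Pi_L\big(\|g-g_\dagger\|_\infty>cs^\alpha\mid\bY\big)\ge1/3.
\]
\end{theorem}

Corollary~\ref{cor:rate} gives the direct-observation rate $h_n^\alpha$ when $s\lesssim h_n$. Part (b) below shows that no method attains this rate beyond that range. Part (a) is the classical bound of \citet{Kh}, and both parts follow from a standard use of Fano's inequality.

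\begin{proposition}\label{prop:minimax}
Consider orthogonal designs with $s\le S$, and let
\[
\mathcal R_n(M)=\inf_{\hat g}\sup_{g_0\in\calG}\PP_{g_0}(\|\hat g-g_0\|_\infty\ge Mh_n^\alpha),
\]
where the infimum includes randomized estimators.
\textup{(a)} For some $c>0$, $\mathcal R_n(c)\ge1/2$ for all large $n$.
\textup{(b)} If $s/h_n\to\infty$, then $\mathcal R_n(M)\to1$ for every $M$.
\end{proposition}

A posterior draw is a randomized estimator. So Corollary~\ref{cor:rate}, Theorem~\ref{thm:lower} and part (a) together give, for orthogonal designs with $s\le S$ and large $n$,
\[
\inf_{L\ge0}\ \sup_{g_0\in\calG}\ \EE_{g_0}\int\|g-g_0\|_\infty\,\Pi_L(dg\mid\bY)\ \asymp\ \Big(\frac{\log n}n\Big)^{\frac{\alpha}{2\alpha+1}}+\Big(\frac{\sigma^2}{\lmin}\Big)^{\frac\alpha2}.
\]

\begin{remark}[The sequence model]
Take $X=I_n$, a fixed $\sigma$ and $\alpha=1$. By Theorem~\ref{thm:lower}, the posterior is inconsistent in sup-norm at a linear density, along every deterministic sequence of depths. The obstruction resembles Runge's phenomenon for equispaced approximation \citep[see][]{PTK}: to fit the smoothed density closely, a histogram has to make large errors. The theorem concerns this prior and this loss. It does not exclude consistency in weaker metrics, and we do not claim that $s^\alpha$ is the minimax rate over all estimators.
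\end{remark}

\subsection{Random designs}

\begin{corollary}[Gaussian designs]\label{cor:random}
Let $X$ be independent of the coefficients and the noise, with i.i.d.\ Gaussian rows $x_i$ such that $\EE x_ix_i^\top\succeq\lambda_0I_n$ for a constant $\lambda_0>0$. Compute $L_*$ and the posterior from the realized design, with $L_*=0$ if it is rank deficient. There are universal constants $\Gamma,c>0$ and a constant $C=C(\calG,\lambda_0)$ such that, for $m\ge\Gamma n$, $g_0\in\calG$ and $M>0$,
\[
\EE_X\EE_{g_0}\Pi_{L_*}\Big(\|g-g_0\|_\infty>M\big\{h_n^\alpha+(\sigma^2/m)^{\alpha/2}\big\}\;\Big|\;\bY\Big)\le C/M+2e^{-cm}.
\]
\end{corollary}

Thus the growth condition $m/(\sigma^2n^{3/2})\to\infty$ of \citet[Corollary~4.5]{SW} is replaced by $m/\sigma^2\to\infty$.

\section{Proof sketch of Theorem~\ref{thm:main}}\label{sec:sketch}

Write $h=2^{-L}$ and $\varepsilon=\varepsilon_n(L)$. When $s\asymp h$, a fixed proportion of the coordinates of a posterior draw can lie in the wrong cell. The proof therefore has to show that entries into a cell and exits from it nearly cancel.

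\medskip
\textbf{Step 1. From the sup-norm to crossings.} Let $T$ be the $L^1$ error of $g$ on those cells where its height is off by more than a large multiple of $\varepsilon$. Then $\|g-g_0\|_\infty\le C\varepsilon+T/h$, so it suffices to bound the expectation $\tau$ of $T$. We bound $T$ by a centered, signed count of the coordinates that enter or leave these cells on the way from $Z_j$ to $\beta_j$. The cells are selected by the draw itself, so a first moment is enough. A similar device underlies the monitor argument of \citet{Bassily}.

\medskip
\textbf{Step 2. Leaving out one coordinate.} As in the cavity method \citep{MPV}, we remove the $j$th factor from \eqref{eq:post}. The $j$th centered crossing would have mean zero if $Z_j$ were drawn from the resulting predictive density $p$. It is actually drawn from a true conditional density $p^0$, so its mean is an integral against $p^0-p$. The part of $p^0-p$ caused by $g-g_0$ contributes only a small multiple of $\tau$, because crossings have frequency of order $s/h$. Points where $p$ is very small are handled by a posterior version of the gradient inequality for the NPMLE \citep{Lindsay}.

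\medskip
\textbf{Step 3. The effect of correlations.} The rest of $p^0-p$ arises because the two models predict the $j$th error differently from the other coordinates. This matters most near $0$ and $1$, where $g_0$ jumps. We compare both predictions with a third, based on a smoothed $g_0$, for which the conditional law of the errors is strongly log-concave. On average over $j$, the predictions differ by $O(s\varepsilon+h^3+\tau s/h)$ in Wasserstein distance.

\medskip
\textbf{Step 4. Conclusion.} For small $s/h$ these estimates give $\tau\le\tau/2+C(s\varepsilon+h^3)$, and the theorem follows.

\begin{thebibliography}{99}\small

\bibitem[Bassily et~al.(2016)]{Bassily} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer and J.~Ullman. Algorithmic stability for adaptive data analysis. In \emph{Proc.\ 48th ACM STOC}, 2016.

\bibitem[Bobkov and Ledoux(2000)]{BL} S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom.\ Funct.\ Anal.}, 10:1028--1052, 2000.

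\bibitem[Castillo(2017)]{Castillo} I.~Castillo. P\'olya tree posterior distributions on densities. \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.}, 53:2074--2102, 2017.

\bibitem[Delaigle(2008)]{Delaigle} A.~Delaigle. An alternative view of the deconvolution problem. \emph{Statist.\ Sinica}, 18:1025--1045, 2008.

\bibitem[Durot and Mukherjee(2024)]{DM} C.~Durot and D.~Mukherjee. Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306, 2024.

\bibitem[Ekeland(1974)]{Ekeland} I.~Ekeland. On the variational principle. \emph{J.\ Math.\ Anal.\ Appl.}, 47:324--353, 1974.

\bibitem[Fan(1991)]{Fan91} J.~Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann.\ Statist.}, 19:1257--1272, 1991.

\bibitem[Fan et~al.(2023)]{FGSW} Z.~Fan, L.~Guan, Y.~Shen and Y.~Wu. Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708, 2023.

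\bibitem[Fan et~al.(2026)]{FSWW} Z.~Fan, Y.~Shen, H.~Wang and Y.~Wu. Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771, 2026.

\bibitem[Ferguson(1974)]{Ferguson} T.~S. Ferguson. Prior distributions on spaces of probability measures. \emph{Ann.\ Statist.}, 2:615--629, 1974.

\bibitem[Ghosal et~al.(2000)]{GGV} S.~Ghosal, J.~K. Ghosh and A.~W. van der Vaart. Convergence rates of posterior distributions. \emph{Ann.\ Statist.}, 28:500--531, 2000.

\bibitem[Han and Zhang(2026)]{HZ} Q.~Han and C.-H. Zhang. Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596, 2026.

\bibitem[Khas'minskii(1978)]{Kh} R.~Z. Khas'minskii. A lower bound on the risks of nonparametric estimates of densities in the uniform metric. \emph{Theory Probab.\ Appl.}, 23:794--798, 1978.

\bibitem[Kiefer and Wolfowitz(1956)]{KW} J.~Kiefer and J.~Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann.\ Math.\ Statist.}, 27:887--906, 1956.

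\bibitem[Lindsay(1983)]{Lindsay} B.~G. Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Ann.\ Statist.}, 11:86--94, 1983.

\bibitem[M\'ezard et~al.(1987)]{MPV} M.~M\'ezard, G.~Parisi and M.~A. Virasoro. \emph{Spin Glass Theory and Beyond}. World Scientific, 1987.

\bibitem[Mukherjee et~al.(2023)]{MSS} S.~Mukherjee, B.~Sen and S.~Sen. A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843, 2023.

\bibitem[Platte et~al.(2011)]{PTK} R.~B. Platte, L.~N. Trefethen and A.~B.~J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. \emph{SIAM Rev.}, 53:308--318, 2011.

\bibitem[Rousseau and Scricciolo(2024)]{RS} J.~Rousseau and C.~Scricciolo. Wasserstein convergence in Bayesian and frequentist deconvolution models. \emph{Ann.\ Statist.}, 52, 2024.

\bibitem[Sarkar et~al.(2013)]{Sarkar} A.~Sarkar, D.~Pati, B.~K. Mallick and R.~J. Carroll. Adaptive posterior convergence rates in Bayesian density deconvolution with supersmooth errors. arXiv:1308.5427, 2013.

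\bibitem[Shenoy and Weinstein(2026)]{SW} N.~Shenoy and A.~Weinstein. Posterior consistency of P\'olya trees for deconvolution under the linear model. arXiv:2606.11406, 2026.

\bibitem[Weinstein et~al.(2025)]{WWYB} A.~Weinstein, J.~Wallin, D.~Yekutieli and M.~Bogdan. Nonparametric shrinkage estimation in generalized linear models via P\'olya trees, 2025.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}

Set $K=2^L$, $h=1/K$, $\varepsilon=\varepsilon_n(L)$ and
\[
\eta:=s\varepsilon+h^3.
\]
The hypotheses give $s\le c_*h$, $h\le h^\alpha\le\varepsilon\le c_*$ and $n\varepsilon^2\ge KL$. Constants $C,c$ depend only on $\calG$. In particular they do not depend on $c_*$, which we decrease finitely many times.

Let $\PP$ and $\EE$ refer to the experiment in which $(\bfbeta_0,\xi_0)$ follows the true model, $\theta=(g,\xi)$ is then drawn from \eqref{eq:post}, and $\bfbeta=Z-\xi$. An event is \emph{negligible} if its probability is at most $Ch^6$. Note that $Ke^{-n\varepsilon^2}\le Ch^6$. We write $\mu[F]=\int F\,d\mu$, and $|A|$ is the Lebesgue measure of $A$. For a fixed density $g$, let $P_g$ be the law of $(\xi,Z)$ when $\xi\sim\gamma$ and $Z-\xi\sim g^{\otimes n}$ are independent.

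\subsection{Two concentration tools}

Suppose a probability measure has density $e^{-U}$ on a convex subset of $\RR^n$, with $\nabla^2U\succeq v^{-1}I_n$. Then every $\ell$-Lipschitz function $F$ satisfies
\begin{equation}\label{eq:conc}
\Pr(|F-\mathrm EF|>x)\le2\exp\{-x^2/(2v\ell^2)\},\qquad x>0.
\end{equation}
This follows from the logarithmic Sobolev inequality for strongly log-concave measures and Herbst's argument; see \citet{BL}. It applies to $\gamma$ with $v=s^2$.

The second tool transfers such bounds to posterior draws. It is a version of the usual prior mass argument \citep{GGV}.

\begin{lemma}[Transfer]\label{lem:transfer}
There is a constant $C_2$ with the following property. If the sections of a measurable set $A$ of triples $(g,\xi,Z)$ satisfy $P_g(A_g)\le2e^{-C_2n\varepsilon^2}$ for all $g$, then $\PP\{(g,\xi,Z)\in A\}\le3e^{-n\varepsilon^2}$.
\end{lemma}

\begin{proof}
Let $\mathsf m_g$ be the density of $Z$ under $P_g$, and let $\mathsf m=\int\mathsf m_g\,\Pi_L(dg)$. The law of $(g,\xi,Z)$ under $\PP$ has density $(\mathsf m_{g_0}/\mathsf m)(Z)$ with respect to $\Pi_L(dg)P_g(d\xi,dZ)$.

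Let $\mathcal U$ be the event that every split $V_{l,k}$ is within $h/L$ of the corresponding split of $G_0$. The splits of $G_0$ are bounded away from $0$ and $1$. Hence $\Pi_L(\mathcal U)=(2h/L)^{K-1}\ge e^{-2KL}$, and $G(I_k)/G_0(I_k)=1+O(h)$ on $\mathcal U$. On $\mathcal U$ we therefore have $\|g-g_0\|_\infty\le C\varepsilon$ and $\int g_0^2/g\le1+C\varepsilon^2$. By Jensen's inequality and data processing for the $\chi^2$ divergence,
\[
\EE\frac{\mathsf m_{g_0}}{\mathsf m}(Z)\le\frac1{\Pi_L(\mathcal U)}\sup_{g\in\mathcal U}\int\frac{\mathsf m_{g_0}^2}{\mathsf m_g}\le e^{2KL}(1+C\varepsilon^2)^n\le e^{(C_2-2)n\varepsilon^2}
\]
for a suitable $C_2$. So the density exceeds $e^{(C_2-1)n\varepsilon^2}$ with $\PP$-probability at most $e^{-n\varepsilon^2}$, and the claim follows.
\end{proof}

\subsection{The P\'olya tree given arbitrary counts}

We cannot assume that the counts $N_k:=N_{\bfbeta}(I_k)$ of a posterior draw are of order $nh$. The next lemma allows nearly empty cells. Let
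\[
\calV=\calV(g):=\{y\in[0,1]:g(y)<m_0/4\}.
\]

\begin{lemma}\label{lem:tree}
Given any $\bfbeta$, with conditional probability at least $1-Ch^6$,
\begin{equation}\label{eq:tree}
|nG(I_k)-N_k|\le C(\sqrt{LN_k}+L)\qquad\text{for all }k.
\end{equation}
Moreover,
\begin{equation}\label{eq:kkt}
\EE\,\frac1n\sum_{j=1}^n\frac{\one_\calV(\beta_j)}{g(\beta_j)}\le C(\EE|\calV|+h^3).
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\bfbeta$ and fix $k$. Let $n=n_0\ge n_1\ge\dots\ge n_L=N_k$ be the counts along the path from the root to $I_k$. Multiplying the moments of the Beta variables in \eqref{eq:conj} gives, for $x>-1-N_k$,
\begin{equation}\label{eq:mellin}
\EE[G(I_k)^x\mid\bfbeta]=\frac{\Gamma(1+N_k+x)\,\Gamma(2+n)}{\Gamma(1+N_k)\,\Gamma(2+n+x)}\prod_{i=1}^{L-1}\frac{1+n_i}{1+n_i+x}.
\end{equation}
Thus $G(I_k)$ is distributed as $B\exp\{-\sum_{i=1}^{L-1}E_i/(1+n_i)\}$, where $B\sim\mathrm{Beta}(N_k+1,n-N_k+1)$ and the standard exponentials $E_i$ are independent. The variable $B$ is a uniform order statistic. By Bernstein's inequality, with probability at least $1-Ch^7$ we have $|nB-N_k|\le C(\sqrt{LN_k}+L)$ and $\sum_iE_i\le CL$. The exponential factor then changes $nB$ by at most $C(N_k+L)\min\{1,CL/(1+N_k)\}\le CL$. A union bound proves \eqref{eq:tree}.

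The average in \eqref{eq:kkt} equals $h\sum_{I_k\subset\calV}Q_k$, where $Q_k=N_k/(nG(I_k))$. Let $N_*\ge2L$ be a constant multiple of $L$, large enough that \eqref{eq:tree} implies $Q_k\le2$ whenever $N_k>N_*$. For such cells, \eqref{eq:mellin} with $x=-2$ gives $\EE[Q_k^2\mid\bfbeta]\le C$. Applying Cauchy--Schwarz on the event where \eqref{eq:tree} fails, we see that these cells contribute at most $2\EE|\calV|+Ch^3$.

Empty cells contribute nothing. For an occupied cell, \eqref{eq:mellin} with $x=-1$ gives $\EE[Q_k\mid\bfbeta]=\prod_{i=0}^{L-1}(1+1/n_i)$. For a dyadic interval $I$ of level at most $L$, define
\[
\Phi(I)=\sum_{I_k\subseteq I,\ N_k\ge1}\ \prod_{I_k\subsetneq I'\subseteq I}\Big(1+\frac1{N_{\bfbeta}(I')}\Big),
\]
where $I'$ runs over dyadic intervals. We claim that $\Phi(I)\le\varphi(N_{\bfbeta}(I))|I|/h$, with $\varphi(N)=3N/(N+2)$. This is clear when $I$ is a cell or $N_{\bfbeta}(I)\le1$. For $N=N_{\bfbeta}(I)\ge2$ it follows by induction from the two halves of $I$, because $\varphi$ is concave and
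\[
(1+1/N)\,\varphi(N/2)=3(N+1)/(N+4)\le\varphi(N).
\]

Group the cells with $N_k\le N_*$ into maximal dyadic intervals $I$ with $N_{\bfbeta}(I)\le N_*$. The strict ancestors of such an $I$ contribute a factor of at most $(1+1/N_*)^L\le e$. Hence
\[
h\sum_{k:N_k\le N_*}\EE[Q_k\mid\bfbeta]\le3e\,h\,\#\{k:N_k\le N_*\}.
\]
Under \eqref{eq:tree}, each of these cells has height at most $CL/(nh)\le C\varepsilon^2<m_0/4$, and so lies in $\calV$. The expectation of the right side is therefore at most $C(\EE|\calV|+h^6)$.
\end{proof}

\subsection{Reduction to crossings}

Let $\bar g_0$ be the histogram of cell averages of $g_0$, and let $\Delta=g-\bar g_0$. Put $u=A\varepsilon$, where the constant $A\ge L_0$ is fixed in Lemma~\ref{lem:good}. We take $c_*$ small enough that $u\le m_0/2$. Define
\[
\calE=\{|\Delta|>u\},\qquad D=|\Delta|\one_\calE,\qquad T=\int D,\qquad\tau=\EE T.
\]
Then
\begin{equation}\label{eq:basic}
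T\le2,\quad|\calE|\le T/u,\quad|\calV|\le CT,\quad D\le T/h,\quad|g-g_0|\le2u\one_{[0,1]}+D.
\end{equation}
In particular $\|g-g_0\|_\infty\le2A\varepsilon+T/h$. Since $\eta/h\le(s/h+h)\varepsilon$, the theorem follows, with $C_0=2A$, once we prove
\begin{equation}\label{eq:goal}
\tau\le C\eta.
\end{equation}

Set
\[
\psi=\operatorname{sign}(\Delta)\one_\calE,\qquad f_j(y)=\psi(y)-\psi(y+\xi_j),\qquad\omega_j=|\xi_j|/h.
\]
Translating the indicator of a cell by $\xi_j$ changes it by $2(\omega_j\wedge1)h$ in $L^1$. Also $|f_j|\le2$, and $f_j$ vanishes outside an $h$-periodic set of density $\omega_j\wedge1$. Consequently, for every $x\in\RR$ and every nonnegative histogram $v$ on the cells,
\begin{equation}\label{eq:f}
\int|f_j|\le2(\omega_j\wedge1)\frac Tu,\qquad\int v(y+x)|f_j(y)|\,dy\le2(\omega_j\wedge1)\int v.
\end{equation}

\begin{lemma}\label{lem:good}
For a sufficiently large constant $A$, the following hold outside a negligible event:
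\begin{gather}
\|\xi\|_2^2\le Cns^2,\qquad\#\{j:|\xi_j|>1/4\}\le Cns^2\varepsilon^2,\qquad\|g-g_0\|_1\le m_0/16,\label{eq:Theta}\\
\|\xi_0\|_2^2\le Cns^2,\qquad T\le\frac2n\sum_{j=1}^n\{f_j(\beta_j)-G[f_j]\}.\label{eq:cross}
\end{gather}
\end{lemma}

\begin{proof}
Let $F$ be a fixed $\ell$-Lipschitz function. By \eqref{eq:conc} and Lemma~\ref{lem:transfer}, both $F(\xi)$ and $F(\xi_0)$ lie within $C\ell s\sqrt n\,\varepsilon$ of $\gamma[F]$, except with probability $Ce^{-n\varepsilon^2}$. Taking $F(x)=\|x\|_2$ gives the two norm bounds. Next take $F(x)=\{\sum_j(|x_j|-1/8)_+^2\}^{1/2}$. Since $(|x_j|-1/8)_+\le2x_j^2$, we have $\gamma[F]\le C\sqrt n\,s^2\le C\sqrt n\,s\varepsilon$. This gives the second bound in \eqref{eq:Theta}.

Now take $F_k(x)=\sum_jG_0(I_k-x_j)$, which is $M_0\sqrt n$-Lipschitz. Given $\xi_0$, the count $N_Z(I_k)$ is a sum of independent Bernoulli variables with total mean $F_k(\xi_0)\le M_0nh$. Bernstein's inequality and a union bound show that, outside a negligible event,
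\[
|N_Z(I_k)-F_k(\xi)|\le C\sqrt{nhL}+Cns\varepsilon\le Cnh\varepsilon\qquad\text{for all }k.
\]
Summing over the cells in $\calE$ with the signs of $\psi$ yields
\[
\Big|\frac1n\sum_j\psi(Z_j)-\frac1n\sum_jG_0[\psi(\cdot+\xi_j)]\Big|\le C\varepsilon|\calE|.
\]
Inequality \eqref{eq:tree} implies $N_k\le2nG(I_k)+CL$. As $L/n\le h\varepsilon^2$, it then implies $|G(I_k)-N_k/n|\le C\varepsilon\{h+G(I_k)\}$. Therefore
\[
\Big|G[\psi]-\frac1n\sum_j\psi(\beta_j)\Big|\le C\varepsilon(|\calE|+T).
\]
Since $T=G[\psi]-G_0[\psi]$ and $Z_j=\beta_j+\xi_j$, the last two displays give
\[
T\le\frac1n\sum_j\{f_j(\beta_j)-G_0[f_j]\}+C(A^{-1}+\varepsilon)T,
\]
with $C$ independent of $A$. Choose $A$, and then $c_*$, so that the last term is at most $T/4$. By \eqref{eq:basic} and \eqref{eq:f}, $|G[f_j]-G_0[f_j]|\le6\omega_jT$. Moreover $n^{-1}\sum_j\omega_j\le Cs/h\le Cc_*$. Replacing $G_0$ by $G$ thus costs at most another $T/4$, which proves \eqref{eq:cross}.

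For the $L^1$ bound we use the boundary strip argument of \citet[Lemma~B.2]{SW}. If $f_j(\beta_j)\ne0$, then either $\omega_j>\sqrt{c_*}$ or $Z_j$ is within $h\sqrt{c_*}$ of $h\mathbb Z$. The first case occurs for at most $Cn\sqrt{c_*}$ indices. By Hoeffding's inequality given $\xi_0$, the second occurs for at most $2M_0n\sqrt{c_*}+n\varepsilon$ indices, outside a negligible event. Also $G[|f_j|]\le2\omega_j$ by \eqref{eq:f}. So \eqref{eq:cross} gives $T\le C\sqrt{c_*}$, and $\|g-g_0\|_1\le2u+T\le m_0/16$ for small $c_*$.
\end{proof}

\subsection{Leaving out one coordinate}

Fix $j$, and let $Z_{-j}=(Z_i)_{i\ne j}$. We suppress the dependence of the following objects on $j$ and $Z_{-j}$.

Let $\PP^j$ be $\PP$ conditioned on $|\xi_{0j}|\le1/4$, with expectation $\EE^j$. Let $\nu^0$ be the law of $\xi_{0j}$ given $Z_{-j}$ under $\PP^j$. Since $\beta_{0j}$ is independent of $(\xi_0,Z_{-j})$, the density of $Z_j$ given $Z_{-j}$ under $\PP^j$ is
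\[
p^0=g_0*\nu^0.
\]

Let $\Theta_j$ be the set of $\theta$ that satisfy \eqref{eq:Theta}, $|\xi_j|\le1/4$, and $g>0$ on $[0,1]$. Define the probability measure
\[
\mu(d\theta)\propto\one_{\Theta_j}(\theta)\prod_{i\ne j}g(Z_i-\xi_i)\;\Pi_L(dg)\,\gamma(d\xi).
\]
If the right side is the zero measure, let $\mu$ be the point mass at $(\bar g_0,0)\in\Theta_j$. Let $\nu$ be the law of $\xi_j$ under $\mu$, and set
\[
p(z)=\mu[g(z-\xi_j)],\qquad\mu_z(d\theta)=\frac{g(z-\xi_j)}{p(z)}\,\mu(d\theta),
\]
with $\mu_z=0$ if $p(z)=0$. The function $p$ is a probability density. With $r=\Pi(\Theta_j^c\mid Z)$, formula \eqref{eq:post} gives, in all cases,
\begin{equation}\label{eq:loo}
\Pi(\,\cdot\cap\Theta_j\mid Z)=(1-r)\,\mu_{Z_j}.
\end{equation}

For a quantity $a=a_j$ write $\av a=n^{-1}\sum_j\EE^ja_j$. We have $\PP(|\xi_{0j}|>1/4)\le Cs^4\le Ch\eta$, so $\EE^j\le2\EE$ on nonnegative variables. By Lemma~\ref{lem:good},
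\begin{equation}\label{eq:r}
\av r\le C(s^2\varepsilon^2+h^6)\le Ch\eta.
\end{equation}
Hence, for functions $F_j(\theta,Z)$ with $|F_j|\le4$,
\begin{equation}\label{eq:swap}
\Big|\frac1n\sum_j\EE F_j-\av{\mu_{Z_j}[F_j]}\Big|\le C\eta.
\end{equation}
Finally put
\[
t=\mu[T],\qquad w=\nu[|x|]/h,\qquad w^0=\nu^0[|x|]/h,\qquad\rho=\eta+\frac sh\,\tau,\qquad J=[1/4,3/4].
\]

\begin{lemma}[Leave-one-out moments]\label{lem:moments}
We have
\begin{gather*}
\av t\le C(\tau+\eta),\qquad\av{\mu[\omega_jT]+tw+tw^0}\le C\rho,\\
\av{(\nu+\nu^0)[\varepsilon|x|+|x|^{1+\alpha}]}\le C\eta.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\theta,\theta'\in\Theta_j$. Because $\|g-g_0\|_1\le m_0/16$, the set of $z\in J$ with $g(z-\xi_j)<m_0/2$ has measure at most $1/8$. The same holds for $\theta'$. Also $p>0$ on $J$ and $|\{p>8\}|\le1/8$. Therefore
\[
\int_J\frac{g(z-\xi_j)\,g'(z-\xi_j')}{p(z)^2}\,dz\ge c.
\]
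Under $\PP^j$, given $(\xi_0,Z_{-j})$, the density of $Z_j$ is at least $m_0$ on $J$. It follows that $\EE^j\mu^{\otimes2}[F_j]\le C\,\EE^j\mu_{Z_j}^{\otimes2}[F_j]$ for every $F_j(\theta,\theta',\xi_0)\ge0$.

Suppose also that $F_j\le C/h$ on $\Omega_j=\{\theta,\theta'\in\Theta_j,\ |\xi_{0j}|\le1/4\}$. Then \eqref{eq:loo} and \eqref{eq:r} give
\[
\av{\mu^{\otimes2}[F_j]}\le C\,\EE\,\frac1n\sum_jF_j\one_{\Omega_j}+C\eta,
\]
where on the right $\theta,\theta'$ are conditionally independent posterior draws. Apply this with $F_j$ equal to
\[
T,\qquad T|\xi_j|/h,\qquad T|\xi_j'|/h,\qquad T|\xi_{0j}|/h,\qquad\varepsilon|\xi_j|+|\xi_j|^{1+\alpha}.
\]
For the fourth choice, note that $\EE^j[tw^0]=\EE^j[t|\xi_{0j}|/h]$. The averages over $j$ are controlled by the bounds $\|\xi\|_2^2,\|\xi'\|_2^2\le Cns^2$ on $\Omega_j$, by the same bound for $\xi_0$ outside a negligible event, and by $s^{1+\alpha}\le s\varepsilon$. This gives all the assertions except the moment bound for $\nu^0$, which follows directly from $\EE\xi_{0j}^2\le s^2$.
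\end{proof}

\subsection{Comparing the two laws of the omitted error}

Let $F_\nu$ and $F_{\nu^0}$ be the distribution functions of $\nu$ and $\nu^0$, and let $W=\int|F_\nu-F_{\nu^0}|$.

\begin{lemma}\label{lem:W}
We have $\av W\le C\rho$.
\end{lemma}

\begin{proof}
\textbf{Step 1. Return to the full posterior.} Let $\phi_j(x)=\int_0^x\operatorname{sign}(F_{\nu^0}-F_\nu)$. This function is determined by $Z_{-j}$ and is $1$-Lipschitz. It satisfies $|\phi_j(x)|\le|x|\wedge\frac14$ and $W=\nu[\phi_j]-\nu^0[\phi_j]$.

Let $J'=\{z\in J:p(z)\ge m_0/2\}$ and $\chi_j=\one\{Z_j\in J'\}$. We have $\|p-g_0*\nu\|_1\le m_0/16$ and $g_0*\nu\ge m_0$ on $J$, so $|J'|\ge3/8$. Since $p^0\ge m_0$ on $J$, it follows that $\av W\le C\av{\chi_jW}$. Decompose
\begin{equation}\label{eq:three}
\begin{aligned}
\chi_jW={}&\chi_j\{\nu[\phi_j]-\mu_{Z_j}[\phi_j(\xi_j)]\}+\chi_j\{\phi_j(\xi_{0j})-\nu^0[\phi_j]\}\\
&+\chi_j\{\mu_{Z_j}[\phi_j(\xi_j)]-\phi_j(\xi_{0j})\}.
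\end{aligned}
\end{equation}
For $z\in J$,
\[
p(z)\{\mu_z[\phi_j(\xi_j)]-\nu[\phi_j]\}=\mu\big[\{\phi_j(\xi_j)-\nu[\phi_j]\}\{g(z-\xi_j)-g_0(z)\}\big].
\]
On $J'$ we have $p^0/p\le C$, and $\int_J|g(z-\xi_j)-g_0(z)|\,dz\le2u+T+L_0|\xi_j|^\alpha$. So the conditional mean, given $Z_{-j}$, of the first term of \eqref{eq:three} is at most
\[
C\mu\big[(|\xi_j|+hw)(\varepsilon+T+|\xi_j|^\alpha)\big]\le C\nu[\varepsilon|x|+|x|^{1+\alpha}]+Ch\{\mu[\omega_jT]+tw\}.
\]
The conditional mean of the second term is
\[
\int_{J'}\nu^0\big[\{\phi_j(x)-\nu^0[\phi_j]\}\{g_0(z-x)-g_0(z)\}\big]\,dz\le C\nu^0[|x|^{1+\alpha}].
\]
Put $H(x,Z)=\sum_j\chi_j\phi_j(x_j)$. This function is $\sqrt n$-Lipschitz in $x$, and $|H|\le n$. Lemma~\ref{lem:moments} and \eqref{eq:swap} give
\begin{equation}\label{eq:WH}
\av W\le\frac Cn\,\EE|H(\xi,Z)-H(\xi_0,Z)|+C\rho.
\end{equation}

\textbf{Step 2. A log-concave reference model.} Extend $\log g_0$ continuously to $\RR$ by constants, and convolve it with a fixed smooth compactly supported probability kernel at scale $h$. Exponentiate, restrict to $[0,1]$ and normalize. The resulting density $g_*$ satisfies
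\[
\|g_*-g_0\|_\infty\le Ch^\alpha,\qquad|(\log g_*)''|\le Ch^{\alpha-2}\le1/(2s^2)\quad\text{on }[0,1].
\]
Under $P_{g_*}$, the conditional density of $\xi$ given $Z$ is proportional to
\[
\exp\Big\{-\tfrac12x^\top\Sigma^{-1}x+\sum_j\log g_*(Z_j-x_j)\Big\}
\]
on the convex set $Z-[0,1]^n$. Thus \eqref{eq:conc} applies with $v=2s^2$. Let $\bar H(Z)$ be the mean of $H(\cdot,Z)$ under this density. For any bounded density $g$ on $[0,1]$, Cauchy--Schwarz gives
\[
P_g(|H-\bar H|>x)\le\Big(\int\frac{g^2}{g_*}\Big)^{n/2}P_{g_*}(|H-\bar H|>x)^{1/2}\le2\exp\Big\{Cn\|g-g_*\|_2^2-\frac{x^2}{8ns^2}\Big\}.
\]
Take $x$ to be a large multiple of $ns(\varepsilon+\|g-g_*\|_2)$. Apply the bound once with $g=g_0$, and once through Lemma~\ref{lem:transfer}. Outside a negligible event we obtain
\[
|H(\xi,Z)-H(\xi_0,Z)|\le Cns(\varepsilon+\|g-g_*\|_2)\le Cns(\varepsilon+T/\sqrt h),
\]
where the last step uses \eqref{eq:basic} and $\int D^2\le T^2/h$. Inserting this in \eqref{eq:WH} proves the lemma.
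\end{proof}

\subsection{Bounding the crossings and conclusion}

Let $a(z)=\mu_z\big[f_j(z-\xi_j)-G[f_j]\big]$, so that $|a|\le4$. The key cancellation is
\[
\int p\,a=\mu\Big[\int g(y)\{f_j(y)-G[f_j]\}\,dy\Big]=0.
\]
By \eqref{eq:cross} and \eqref{eq:swap},
\begin{equation}\label{eq:master}
\tau\le2\av{\int p^0a}+C\eta\le2\av{\int|p^0-p|\,|a|}+C\eta.
\end{equation}

Define $q=\one_{[0,1]}*\nu$, $q^0=\one_{[0,1]}*\nu^0$, and
\[
b(z)=(\nu+\nu^0)\big[(2u+L_0|x|^\alpha)\one_{[0,1]}(z-x)\big],\qquad\bar D(z)=\mu[D(z-\xi_j)].
\]
Let $\tilde g_0$ be the continuous extension of $g_0$ by constants. Then $|g_0(z-x)-\tilde g_0(z)|\le L_0|x|^\alpha$ whenever $z-x\in[0,1]$. Comparing $p^0$ with $\tilde g_0q^0$ and $p$ with $\tilde g_0q$, and using \eqref{eq:basic}, we get
\begin{equation}\label{eq:pp}
|p^0-p|\le M_0|q^0-q|+b+\bar D.
\end{equation}
Since $\int|q^0-q|\le2W$, Lemma~\ref{lem:W} shows that the first term contributes at most $C\rho$ to \eqref{eq:master}.

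Fix $\kappa\in(0,m_0/16]$; the constants below do not depend on it. Partition $\RR$ into
\[
R_1=\{q<1/2\},\qquad R_2=\{q\ge1/2,\ p\ge\kappa\},\qquad R_3=\{q\ge1/2,\ p<\kappa\}.
\]
We use \eqref{eq:pp} on $R_1$ and $R_2$, and the bound $|p^0-p|\le p^0+p$ on $R_3$.

\paragraph{The region $R_1$.} For every $x$,
\[
|R_1\cap[x,x+1]|\le2\int_x^{x+1}(1-q)\le2(|x|+hw).
\]
Together with $D\le T/h$ and the inequalities of Young and Jensen, this gives
\[
\int_{R_1}(b+\bar D)|a|\le C(\nu+\nu^0)[\varepsilon|x|+|x|^{1+\alpha}]+C\{\mu[\omega_jT]+tw\}.
\]
By Lemma~\ref{lem:moments}, the average of the right side is at most $C\rho$.

\paragraph{The region $R_2$.} Put $k(z)=|f_j(z-\xi_j)|+G[|f_j|]$, so that
\[
p(z)|a(z)|\le\mu[g(z-\xi_j)k(z)].
\]
Integrating gives $\int_{R_2}|a|\le2\kappa^{-1}\mu\big[G[|f_j|]\big]$. Since $g\le C+D$, \eqref{eq:f} implies $\varepsilon G[|f_j|]\le C(\omega_j\wedge1)T$. Since $|x|^\alpha\le h^\alpha(1+|x|/h)$, we have $b\le C\varepsilon(1+w+w^0)$. Hence
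\[
\int_{R_2}b\,|a|\le\frac C\kappa\{\mu[\omega_jT]+tw+tw^0\}.
\]
Next, $D\le g+M_0$ implies $\bar D\le p+M_0$, so $\bar D/p\le C/\kappa$ on $R_2$. Using $g\le C+D$ again, on $R_2$ we have
\[
\bar D(z)|a(z)|\le\frac C\kappa\big\{\bar D(z)\,\mu[k(z)]+\mu[D(z-\xi_j)k(z)]\big\}.
\]
By \eqref{eq:f}, $\int v(z-x)k(z)\,dz\le4\omega_j\int v$ for every nonnegative histogram $v$ and every $x$. The function $\bar D$ is a mixture of translates of such histograms, and $\int\bar D=t$. Therefore
\[
\int_{R_2}\bar D\,|a|\le\frac C\kappa\{tw+\mu[\omega_jT]\}.
\]
By Lemma~\ref{lem:moments}, $R_2$ contributes at most $C\rho/\kappa$.

\paragraph{The region $R_3$.} Let $d(z)=\mu(z-\xi_j\in\calV)$. Since $p\ge(m_0/4)(q-d)$, we have $d>1/4$ on $R_3$. Hence $|R_3|\le4\mu[|\calV|]\le Ct$, and $\int_{R_3}p\le C\kappa t$.

For $z\in R_3$ we also have $p(z)>0$ and
\[
\mu_z\Big[\frac{\one_\calV(z-\xi_j)}{g(z-\xi_j)}\Big]=\frac{d(z)}{p(z)}>\frac1{4\kappa}.
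\]
By \eqref{eq:loo},
\[
\one\{Z_j\in R_3\}\le r+4\kappa\,\EE\Big[\frac{\one_\calV(\beta_j)}{g(\beta_j)}\;\Big|\;Z\Big].
\]
The $\EE^j$-expectation of the left side is $\EE^j\int_{R_3}p^0$. Now \eqref{eq:kkt}, \eqref{eq:basic}, \eqref{eq:r} and Lemma~\ref{lem:moments} give
\[
\av{\int_{R_3}(p^0+p)|a|}\le C\kappa\tau+C\eta.
\]

\paragraph{Conclusion.} Substituting the three bounds into \eqref{eq:master} and using $\rho\le\eta+c_*\tau$, we find
\[
\tau\le C\Big(\kappa+\frac{c_*}\kappa\Big)\tau+\frac C\kappa\,\eta.
\]
Choose $\kappa$, and then $c_*$, so that the coefficient of $\tau$ is at most $1/2$. As $\tau$ is finite, \eqref{eq:goal} follows. Markov's inequality gives \eqref{eq:tail}. \qed

\section{Proofs of the lower bounds}

In this appendix $\phi_s$ is the $\calN(0,s^2)$ density, $p_g=g*\phi_s$ and $q=\one_{[0,1]}*\phi_s$. The design is orthogonal, so the $Z_j$ are i.i.d.\ with density $p_{g_0}$, and the log-likelihood is $\ell(g)=\sum_j\log p_g(Z_j)$. As before, $K=2^L$ and $h=1/K$; the other symbols introduced in Appendix~A are reused freely. Constants may depend on $S$, $\alpha$ and $\vartheta$.

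\subsection{Kernel bounds and setup}

\begin{lemma}\label{lem:kernel}
For $s\le S$, $x\in[0,1]$, $z\in\RR$ and integers $d\ge0$,
\[
\frac{\phi_s(z-x)}{q(z)}\le\frac Cs\Big(1+\frac{|z-x|}s\Big),\qquad\int\frac{\phi_s^{(d)}(z-x)^2}{q(z)}\,dz\le\frac{C(d+1)!}{s^{2d+1}}.
\]
\end{lemma}

\begin{proof}
Let $t=(z-x)/s$. The interval $[0,1]$ contains an interval with endpoint $x$ and length $s/\{2S(1+|t|)\}$. On it $\phi_s(z-\cdot)\ge e^{-1}\phi_s(z-x)$, which gives the first bound. The integral is therefore at most $Cs^{-2d-1}\mathrm E[(1+|U|)\mathrm{He}_d(U)^2]$, where $U$ is standard normal and $\mathrm{He}_d$ is the Hermite polynomial. The second bound follows from $\mathrm E\,\mathrm{He}_d(U)^2=d!$ and $\mathrm E\,U^2\mathrm{He}_d(U)^2=(2d+1)\,d!$.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:lower}, let $g_0=g_\dagger$ and $R=s/h$. Every histogram is constant on $I_0$, so $\|g-g_0\|_\infty\ge\vartheta h^\alpha/2$. This proves the theorem when $R$ is bounded by a constant. From now on we assume that $R$ exceeds a sufficiently large constant. Put
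\[
\epsilon=\frac{(s/S)^\alpha}{16},\qquad d=\Big\lfloor\frac R{2S}\Big\rfloor,\qquad J=\min\{K,\,2^{\lceil4\log_2R\rceil}\}.
\]
Since $K=R/s\ge R/S$, we have $2d\le J\le2R^4$.

Let $B_i$ be the set of histogram densities with $\|g-g_0\|_\infty\le i\epsilon$. For $g\in B_4$ we have $1/2\le g\le3/2$ on $[0,1]$. It suffices to show that
\begin{equation}\label{eq:lowgoal}
\EE_{g_0}\Pi_L(B_1\mid\bY)\le2/3.
\end{equation}
Changing variables from splits to cell masses shows that the prior has Lebesgue density
\begin{equation}\label{eq:priordens}
\pi(g)\propto\prod_{l<L}\prod_k G(I_k^l)^{-1}
\end{equation}
on the simplex. This density is log-convex.

\subsection{The likelihood has no near-stationary point close to the truth}

Define
\[
w_g(x)=\int\phi_s(z-x)\frac{p_{g_0}(z)}{p_g(z)}\,dz,\qquad\hat w_g(x)=\frac1n\sum_j\frac{\phi_s(Z_j-x)}{p_g(Z_j)},
\]
and let $w_{g,k}$ and $\hat w_{g,k}$ be their averages over $I_k$. The derivative of $\ell$ at $g$ in the direction $\one_{I_k}-\one_{I_0}$ is $nh(\hat w_{g,k}-\hat w_{g,0})$.

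\begin{lemma}\label{lem:score}
For every $g\in B_2$, we have $\max_{k<J}|w_{g,k}-w_{g,0}|\ge\epsilon e^{-CR}$.
\end{lemma}

\begin{proof}
Write the maximum as $\epsilon\delta$. Since $|p_{g_0}/p_g-1|\le4\epsilon$, we have $|w_{g,0}-1|\le4\epsilon$. Measure length in units of $h$, and define
\[
f(x)=\frac{g_0(hx)-w_{g,0}\,g(hx)}\epsilon,\qquad\rho=f*\phi_R,\qquad p(z)=p_g(hz),\qquad w=(\rho/p)*\phi_R.
\]
Then $f$ is supported on $[0,K]$, and $|f|\le8$ and $|\rho/p|\le8$. Also $w(x)=\{w_g(hx)-w_{g,0}\}/\epsilon$, so the average of $w$ on $[k,k+1]$ is at most $\delta$ in absolute value for $k<J$. With $\lambda=R^{-2}$, we bound the quantity
\[
\mathcal J=\int e^{-\lambda z}\rho(z)^2\,dz
\]
from both sides.

\medskip\noindent\textbf{Step 1. Upper bound.} We have $\|w^{(d)}\|_\infty\le8\|\phi_R^{(d)}\|_1\le8R^{-d}\sqrt{d!}\le8R^{-d/2}$. Given $x\in[-1,J]$, choose $2d$ consecutive unit cells in $[0,J]$ whose union is within distance $1$ of $x$. In every second one of these cells, choose a point $x_i$ with $|w(x_i)|\le\delta$, for $0\le i<d$. Then $|x_i-x_{i'}|\ge|i-i'|$ and $|x-x_i|\le2d+1$. Lagrange interpolation with remainder gives
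\[
|w(x)|\le\delta\sum_{i=0}^{d-1}\frac{(2d+1)^{d-1}}{i!\,(d-1-i)!}+\frac{(2d+1)^d}{d!}\|w^{(d)}\|_\infty\le C^d(\delta+R^{-d/2}).
\]
The identity $\phi_R(z-x+1)=\phi_R(z-x)e^{-\lambda(z-x)-\lambda/2}$ and Fubini's theorem give
\[
\int e^{-\lambda x}f(x)\,w(x-1)\,dx=e^{-\lambda/2}\int e^{-\lambda z}\frac{\rho(z)^2}{p(z)}\,dz.
\]
Here $p\le3/2$. The range $x>J$ contributes to the left side only if $J\ge R^4$, and $|w|\le8$ everywhere. Hence
\begin{equation}\label{eq:Jup}
\mathcal J\le CR^2\{C^d(\delta+R^{-d/2})+e^{-R^2}\}.
\end{equation}

\medskip\noindent\textbf{Step 2. Lower bound.} Let $F(\zeta)=\int_0^\infty f(x)e^{-\zeta x}\,dx$. This function is entire, and $|F(\zeta)|\le8/\operatorname{Re}\zeta$ in the right half-plane. By Plancherel's theorem,
\begin{equation}\label{eq:planch}
\mathcal J=\frac1{2\pi}\int|F(\tfrac\lambda2+i\omega)|^2e^{R^2(\lambda^2/4-\omega^2)}\,d\omega\ge\frac{e^{-R}}{2\pi}\int_{|\omega|\le R^{-1/2}}|F(\tfrac\lambda2+i\omega)|^2\,d\omega.
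\end{equation}

Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\int x^\alpha\varphi(x)\,dx=1$. On $(0,1)$ the function $f$ equals a constant plus $(\vartheta h^\alpha/\epsilon)x^\alpha$, so $\int f\varphi\ge c/R$. Parseval's identity, applied to $e^{-x}f$ and $e^x\varphi$, gives
\[
c/R\le C\int|F(1+i\omega)|(1+|\omega|)^{-11}\,d\omega.
\]
The range $|\omega|>R^{1/5}$ contributes at most $CR^{-2}$. So $|F(\zeta_0)|\ge c/R$ at some point $\zeta_0=1+i\omega_0$ with $|\omega_0|\le R^{1/5}$.

The function $U=\log(16R^2/|F|)$ is nonnegative and superharmonic on $\operatorname{Re}\zeta\ge\lambda/2$. It therefore dominates the Poisson integral of its boundary values. We have $U(\zeta_0)\le C\log R$, and the Poisson kernel at $\zeta_0$ is at least $cR^{-2/5}$ on the boundary segment $|\omega|\le R^{-1/2}$. The mean of $U$ on this segment is thus at most $CR^{9/10}\log R\le R$. By Jensen's inequality, the mean of $|F|^2$ there is at least $e^{-2R}$. Now \eqref{eq:planch} gives $\mathcal J\ge e^{-4R}$.

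\medskip
Since $d\asymp R$, we have $C^d\le e^{CR}$ and $C^dR^{-d/2}\le e^{-cR\log R}$. Comparing the lower bound with \eqref{eq:Jup} gives $\delta\ge e^{-CR}$.
\end{proof}

\begin{lemma}\label{lem:emp}
For every $x\in[0,1]$, we have $\EE_{g_0}\sup_{g\in B_2}|\hat w_g(x)-w_g(x)|\le C/\sqrt{ns}$.
\end{lemma}

\begin{proof}
Let $P$ be the law of $Z_1$ and $P_n$ the empirical measure. The ratio $p_g(z)/\phi_s(z-x)$ is a mixture of exponentials in $z$, and so is convex. The superlevel sets of its reciprocal are therefore intervals. That reciprocal is at most $k(z):=2\phi_s(z-x)/q(z)$.

For a fixed set $A$, condition on the number of observations in $A$ and apply the Dvoretzky--Kiefer--Wolfowitz inequality. This gives $\EE_{g_0}\sup_I|(P_n-P)(I)|\le C\sqrt{P(A)/n}$, where $I$ ranges over intervals contained in $A$. By the layer-cake formula, the expectation in the lemma is at most $Cn^{-1/2}\int_0^\infty P(k>y)^{1/2}\,dy$. Since $p_{g_0}\le2q$, Lemma~\ref{lem:kernel} gives $P[k]\le C$ and $P[k^3]\le Cs^{-2}$. The integral is thus at most
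\[
C\int_0^\infty\min\{y^{-1/2},s^{-1}y^{-3/2}\}\,dy\le Cs^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We prove \eqref{eq:lowgoal}. For small samples the posterior is too diffuse to concentrate on $B_1$. For large samples the likelihood drives it out of $B_1$.

\paragraph{Case 1: $nh\epsilon^2\le R^d$.} Let
\[
v=3\epsilon\binom d{\lfloor d/2\rfloor}^{-1}\sum_{k=0}^d(-1)^k\binom dk\one_{I_k}.
\]
Then $\int v=0$ and $\|v\|_\infty=3\epsilon$, so $B_1$, $B_1+v$ and $B_1-v$ are disjoint subsets of $B_4$. The integral formula for finite differences gives
\[
|v*\phi_s(z)|\le3\epsilon\int_{[0,h]^{d+1}}|\phi_s^{(d)}(z-y_0-\dots-y_d)|\,dy.
\]
By Lemma~\ref{lem:kernel} and $(d+1)!\le R^d$, we have $\int(v*\phi_s)^2/q\le C\epsilon^2hR^{-d-1}$. Thus $Q=\sum_j\{2v*\phi_s(Z_j)/q(Z_j)\}^2$ has mean at most $C/R$.

Suppose $Q\le3/4$, and let $g\in B_1$. Use the inequality of arithmetic and geometric means, the log-convexity of $\pi$, and $p_g\ge q/2$. This gives
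\[
\frac{(\pi e^\ell)(g+v)+(\pi e^\ell)(g-v)}{(\pi e^\ell)(g)}\ge2\prod_j\Big\{1-\frac{(v*\phi_s)(Z_j)^2}{p_g(Z_j)^2}\Big\}^{1/2}\ge2\sqrt{1-Q}\ge1.
\]
Integrating over $B_1$ shows that $\Pi_L(B_1\mid\bY)\le1/2$. Hence the left side of \eqref{eq:lowgoal} is at most $1/2+C/R\le2/3$.

\paragraph{Case 2: $nh\epsilon^2>R^d$.} By Lemma~\ref{lem:emp},
\[
\EE_{g_0}\sup_{g\in B_2}\max_{k<J}|\hat w_{g,k}-w_{g,k}|\le CJ/\sqrt{ns}\le C\epsilon R^{4-d/2}.
\]
Combine this with Lemma~\ref{lem:score} and Markov's inequality. For a suitable constant $C_3$, the following holds with probability at least $1-1/R$: at every $g\in B_2$, one of the directions $\pm(\one_{I_k}-\one_{I_0})$, $k<J$, has derivative of $\ell$ greater than $\Lambda:=nh\epsilon e^{-C_3R}$. We work on this event.

Fix the heights of the cells with $k\ge J$, and let $B_1'\subset B_2'$ be the corresponding slices of $B_1$ and $B_2$. They are compact convex subsets of an affine space of dimension $J-1$, and we may assume that $B_1'$ is nonempty. Let $g^\star$ maximize $\ell$ on $B_2'$.

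Given $g\in B_1'$, let $g'$ maximize $\ell(\cdot)-\Lambda\|\cdot-g\|_\infty$ on $B_2'$, as in \citet{Ekeland}. If $\|g'-g_0\|_\infty<2\epsilon$, a small step in one of the directions above would increase this objective. So $\|g'-g_0\|_\infty=2\epsilon$, which implies $\|g'-g\|_\infty\ge\epsilon$ and $\ell(g^\star)\ge\ell(g')\ge\ell(g)+\Lambda\epsilon$. By concavity,
\[
\ell\big((g+g^\star)/2\big)\ge\ell(g)+\Lambda\epsilon/2\qquad\text{for all }g\in B_1'.
\]

The map $g\mapsto(g+g^\star)/2$ sends $B_1'$ into $B_2'$ and has Jacobian $2^{1-J}$. The first $J$ cells form a dyadic interval, so at most $J$ factors of \eqref{eq:priordens} vary on $B_2'$, each by a factor of at most $3$. The conditional posterior probability of $B_1'$ is therefore at most $6^Je^{-\Lambda\epsilon/2}$. This holds on every slice, and hence
\[
\Pi_L(B_1\mid\bY)\le6^{2R^4}\exp\big(-\tfrac12R^de^{-C_3R}\big)\le1/R.
\]
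The left side of \eqref{eq:lowgoal} is then at most $2/R\le2/3$. \qed

\subsection{Proof of Proposition~\ref{prop:minimax}}

For a constant $D>0$, let $b=Dh_n$ and $N=\lfloor1/b\rfloor$. On $[0,1]$ define $g_k(x)=1+b^\alpha\varphi'(x/b-k)$ for $0\le k<N$. Here $\varphi\in C_c^\infty(0,1)$ is a fixed nonzero function whose derivative has $\alpha$-H\"older constant at most $L_0$. For large $n$, the $g_k$ belong to $\calG$ and are separated by $cb^\alpha$ in sup-norm.

The Kullback--Leibler divergence of $p_{g_k}^{\otimes n}$ from $q^{\otimes n}$ is at most $n\int(p_{g_k}-q)^2/q$. By data processing, this is at most $Cnb^{2\alpha+1}$. Also $p_{g_k}-q=\Phi_k*\phi_s'$, where $\Phi_k(x)=b^{\alpha+1}\varphi(x/b-k)$. So Lemma~\ref{lem:kernel} with $d=1$ gives the second bound $Cn\|\Phi_k\|_1^2s^{-3}\le Cnb^{2\alpha+1}(b/s)^3$.

We have $nb^{2\alpha+1}=D^{2\alpha+1}\log n$, and $\log N\ge(\log n)/4$ for large $n$. By Fano's inequality, every randomized rule for identifying $k$ has average error probability at least
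\[
1-CD^{2\alpha+1}\min\{1,(Dh_n/s)^3\}-o(1).
\]
An estimator with sup-norm error below $cb^\alpha/2$ identifies $k$. Taking $D$ small proves (a). If $s/h_n\to\infty$, the display tends to $1$ for every $D$, which proves (b). \qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
If $L_*\ge1$, then $2^{-L_*}\le2\max\{h_n,s/c_*\}$ and $L_*2^{L_*}/n\le Ch_n^{2\alpha}$. Hence $\varepsilon_n(L_*)\le C(h_n^\alpha+s^\alpha)$. If also $\varepsilon_n(L_*)\le c_*$, Theorem~\ref{thm:main} gives the claim. In the remaining cases $h_n+s\ge c$, so $2^{L_*}\le C$. Every draw then satisfies $\|g-g_0\|_\infty\le2^{L_*}+M_0\le C(h_n^\alpha+s^\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
By \citet[Lemma~D.1]{SW}, there are universal $\Gamma,c>0$ such that, under the stated assumptions and for $m\ge\Gamma n$, we have $\lmin\ge\lambda_0m/4$ with probability at least $1-2e^{-cm}$. On that event $s^2\le4\sigma^2/(\lambda_0m)$. Apply Corollary~\ref{cor:rate} and Markov's inequality conditionally on $X$. On the complementary event, bound the posterior probability by one.
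\end{proof}

\end{document}
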